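\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newcommand{\bmx}{\bm{x}}
\newcommand{\bmy}{\bm{y}}
\newcommand{\bmz}{\bm{z}}
\newcommand{\bmc}{\bm{c}}
\newcommand{\bmf}{\bm{f}}
\newcommand{\HV}{\mathrm{HV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gain}{\mathrm{gain}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{An Archive Can Bring a Near-Quadratic Gain in Accuracy:\\
SMS-EMOA on Bi-objective Linear Problems with Small Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-objective evolutionary algorithms (MOEAs) are often run with a small population and an archive that records the non-dominated solutions generated. For NSGA-II and SMS-EMOA, the existing proofs that this pays off concern synthetic problems whose Pareto fronts lie on a line. In this paper, we determine what an archive is worth on curved fronts, for SMS-EMOA with one-point crossover and population size $\mu\ge 3$. Consider any bi-objective linear problem on $n$ bits, scaled to $[0,1]^2$, with largest absolute coefficient $\delta$. We prove that the archive reaches hypervolume error $O(\log\mu/\mu^2+\mu\delta)$ in expected polynomial time. For knapsack instances whose profits and weights each vary by at most a constant factor, and $\mu\le n^{1/3}$, this error is $O(\log\mu/\mu^2)$, whereas \emph{every} set of $\mu$ solutions has error $\Omega(1/\mu)$. In this range, the archive thus reduces the population size needed for a given accuracy to nearly its square root. We also prove that the term $\log\mu/\mu^2$ is tight in the worst case, logarithm included. For constant $\mu$, the upper bound extends to adjacent MNK-landscapes with constant interaction range and polynomially bounded integer values.
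\end{abstract}

\section{Introduction}

A multi-objective optimization problem asks for the optimal trade-offs between conflicting objectives, whose objective vectors form the Pareto front. For combinatorial problems this front can be exponentially large. Multi-objective evolutionary algorithms (MOEAs), such as NSGA-II~\cite{deb02} and SMS-EMOA~\cite{beume07}, are therefore used to approximate it with a much smaller population. Many good solutions are discarded during such a search, and it has become common to collect them in an unbounded archive, which is returned at the end~\cite{li24archiving}.

Bian, Ren, Li and Qian~\cite{bian24} gave this practice a theoretical basis. They proved that, with an archive and a constant population size, NSGA-II and SMS-EMOA find the Pareto fronts of OneMinMax and LeadingOnesTrailingZeroes within bounds that are smaller by a factor $\Theta(n)$ than the corresponding bounds without an archive. On both problems the front lies on a line, and one-point crossover of the two extreme solutions produces all of it. On a curved front, two solutions no longer suffice in general. Since archived solutions never become parents, it is then unclear how much of the front a small population can reach, a concern also raised by Doerr, Krejca and Wietheger~\cite{doerr25dynamic}. Bian et al.\ left combinatorial problems as an open direction.

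In this paper, we show how the accuracy of the archive depends on the population size $\mu$ for a whole class of such problems. We analyze the SMS-EMOA of~\cite{bian24} without modification, and measure the error of a solution set by the hypervolume that it misses. The objectives are scaled to $[0,1]$.
\begin{itemize}
\item On every bi-objective linear problem with largest absolute coefficient $\delta$, the archive reaches error $O(\log\mu/\mu^2+\mu\delta)$ in expected polynomial time (Theorem~\ref{thm:linear}). This covers the profit--weight knapsack problem, with any shape of the front and any order of the bits. The bound is informative when the coefficients are small.
\item Every set of $\mu$ solutions has error at least $\sigma^2/(2\mu+2)-3\delta/2$, where $\sigma\in[0,1]$ describes the shape of the front (Theorem~\ref{thm:noarchive}). This applies to any MOEA that returns its population.
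\item The term $\log\mu/\mu^2$ cannot be improved. For each fixed $\mu$, there are knapsack instances with $\delta=O(1/n)$ on which the archive needs $n^{\Omega(n)}$ expected evaluations to get below error $\ln\mu/(48\mu^2)$ (Theorem~\ref{thm:tight}).
\item Linearity is not essential. The upper bound follows from a general theorem (Theorem~\ref{thm:general}) that also covers adjacent MNK-landscapes. There the time is polynomial if $\mu$ and the interaction range are constant and the values are polynomially bounded integers (Theorem~\ref{thm:mnk}).
\end{itemize}
Table~\ref{tab:summary} shows the results for knapsack instances with items of comparable size. For a small target error $\epsilon\ge n^{-2/3}\log n$, a population of size $O(\sqrt{\log(1/\epsilon)/\epsilon})$ suffices with an archive, while size $\Omega(1/\epsilon)$ is necessary without one.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l}
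\toprule
 & Hypervolume error & Expected evaluations\\ \midrule
Any MOEA without an archive & $\Omega(1/\mu)$ [Thm~\ref{thm:noarchive}] & any number\\ \midrule
SMS-EMOA without an archive & $O(1/\mu)$ [Thm~\ref{thm:linear}] & $O(\mu^3n\log\mu+\mu n\log n)$\\ \midrule
SMS-EMOA with an archive & $O(\log\mu/\mu^2)$ [Thm~\ref{thm:linear}] & $O(\mu^3n\log\mu+\mu n\log n)$\\
\bottomrule
\end{tabular}
\caption{Results for knapsack instances with $n$ items whose profits and weights each vary by at most a constant factor, where $n$ is large and the population size satisfies $3\le\mu\le n^{1/3}$.}
\label{tab:summary}
\end{table}

The idea that recombination can fill a Pareto front goes back at least to Qian, Yu and Zhou~\cite{qian13}. Besides~\cite{bian24}, small populations with an archive have been analyzed for MOEA/D~\cite{huang19,doerr24moead}, for stochastic population update~\cite{ren25spu}, and for parent selection from the archive~\cite{ren25reuse}. These analyses aim at the exact fronts of synthetic problems. Another line of work asks how well the population itself approximates the front. It began with hypervolume-based algorithms~\cite{brockhoff08,nguyen15}, and now includes NSGA-II, NSGA-III, SMS-EMOA and SPEA2 on OneMinMax or LargeFront benchmarks~\cite{zheng25,deng25,alghouass25,li25popular}; see~\cite{tu27} for a recent account. Such guarantees are limited by what $\mu$ points can achieve, and our upper bound goes below this limit.

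The geometry behind our results has known roots. Auger et al.~\cite{auger09} derived the first-order condition and the limit density of $\mu$ points with maximal hypervolume. Our quantities $D_i$ below measure the violation of this condition, and Theorem~\ref{thm:noarchive} is an elementary finite counterpart of their density result. Approximation errors of order $1/\mu$ were also established in~\cite{bringmann13}. That $\mu$ chords approximate a convex curve with error $O(1/\mu^2)$ is classical~\cite{rote92}, and the economy of approximating a Pareto front by convex combinations was studied in~\cite{diakonikolas08}.

These facts do not describe what an MOEA does. Hypervolume selection need not reach an optimal population~\cite{bringmann14}, it does not aim at a small chord error, and the offspring of two bit strings can lie far from their chord. We prove that every population on which SMS-EMOA makes little progress nevertheless spans a good polygon, and that one-point crossover recovers almost as much hypervolume as this polygon encloses.

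\section{Preliminaries}

This section introduces the error measure, the algorithm, and the problems. Throughout, $n\ge2$, $\mu\ge3$, $[a..b]=\{a,\ldots,b\}$, and $t^+=\max\{t,0\}$. Inequalities between vectors are componentwise, and $|A|$ denotes the area of a planar region $A$.

\subsection{Multi-objective Optimization}

We maximize $\bmf=(f_1,f_2):\{0,1\}^n\to[0,1]^2$. A solution $\bmx$ \emph{weakly dominates} $\bmy$ if $\bmf(\bmx)\ge\bmf(\bmy)$, and \emph{dominates} it if moreover $\bmf(\bmx)\ne\bmf(\bmy)$. Two solutions are \emph{incomparable} if neither weakly dominates the other. We say that $\bmx$ \emph{covers} a point $w\in\mathbb R^2$ if $\bmf(\bmx)\ge w$.

\begin{definition}[Hypervolume Error]
For a set $S$ of solutions, let $R(S)$ be the set of points of $[0,1]^2$ covered by a member of $S$, and let $R^*=R(\{0,1\}^n)$. The hypervolume and the error of $S$ are
\[
\HV(S)=|R(S)|\qquad\text{and}\qquad \err(S)=|R^*|-\HV(S).
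\]
\end{definition}
The error is thus taken with respect to the entire Pareto front. We also write $\gain_S(\bmz)=\HV(S\cup\{\bmz\})-\HV(S)$.

\subsection{SMS-EMOA with an Archive}

We use SMS-EMOA~\cite{beume07} in the form studied in~\cite{bian24}. The population $P$ is a multiset that starts with $\mu$ independent uniformly random solutions, and the archive $Q$ starts empty. A generation consists of four steps.
\begin{enumerate}
\item Pick $\bmx\in P$ uniformly. With probability $0.9$, also pick $\bmy\in P$ and $s\in[1..n]$ uniformly, and let $\bmx'$ consist of the first $s$ bits of $\bmx$ and the remaining bits of $\bmy$. Otherwise let $\bmx'=\bmx$.
\item Obtain the offspring $\bmz$ by flipping each bit of $\bmx'$ independently with probability $1/n$.
\item If no member of $Q$ dominates $\bmz$, delete from $Q$ the members weakly dominated by $\bmz$, and add $\bmz$.
\item Partition $P\cup\{\bmz\}$ into fronts by non-dominated sorting, and delete a solution of the last front whose removal loses the least hypervolume of that front. In the first front, one solution with the largest $f_1$ value and one with the largest $f_2$ value are exempt from deletion. Ties are broken arbitrarily.
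\end{enumerate}
The archive has no influence on the population. Each generation costs one fitness evaluation. Positive affine rescaling of the objectives does not affect domination or the comparison of contributions in the first front, so scaling them to $[0,1]$ only fixes the unit of the error.

\subsection{Linear Problems and MNK-Landscapes}

\begin{definition}[Linear Problem]\label{def:linear}
A linear problem has objectives $f_1(\bmx)=a_0+\sum_{j=1}^na_jx_j$ and $f_2(\bmx)=b_0+\sum_{j=1}^nb_jx_j$ with real coefficients, scaled so that each has minimum $0$ and maximum $1$. We denote by $\delta$ and $\delta_{\min}$ the largest and the smallest non-zero value among $|a_j|,|b_j|$, $j\in[1..n]$.
\end{definition}
The scaling means that $\sum_{j\ge1}|a_j|=\sum_{j\ge1}|b_j|=1$. The bi-objective \emph{knapsack} problem is the case $a_j>0>b_j$. There, $f_1$ is the profit of the selected items, and $f_2$ is the weight of the items left out. Its front can have $2^n$ points even if all items have about the same size, as is seen by taking both profit and weight of item $j$ proportional to $1+2^{-j}$.

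The second class is an integer-valued form of the MNK-landscapes of~\cite{aguirre07}, with arbitrary instead of random tables.
\begin{definition}[Adjacent MNK-Landscape]
For integers $K,W\ge1$, an adjacent MNK-landscape has objectives
$f_r(\bmx)=\frac1{nW}\sum_{j=1}^ng_{r,j}(x_j,\ldots,x_{j+K})$, $r\in\{1,2\}$,
where indices are cyclic and $g_{r,j}:\{0,1\}^{K+1}\to[0..W]$.
\end{definition}

We treat both classes through three common properties. For $s\in[0..n]$, let $\bmc_s(\bmx,\bmy)$ be obtained from $\bmx$ by replacing its first $s$ bits with those of $\bmy$. The strings $\bmc_s(\bmx,\bmy)$ and $\bmc_s(\bmy,\bmx)$ are the \emph{children} of $\bmx$ and $\bmy$.

\begin{definition}[Regular Problem]
Let $\delta,\eta\ge0$, and let $\ell\ge1$ be an integer. The problem $\bmf$ is $(\delta,\eta,\ell)$-regular if the following hold.
\begin{itemize}
\item[(A1)] Flipping one bit changes each objective by at most $\delta$.
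\item[(A2)] For all $\bmx,\bmy,s$, we have $\bmf(\bmc_s(\bmx,\bmy))+\bmf(\bmc_s(\bmy,\bmx))\ge\bmf(\bmx)+\bmf(\bmy)-(\delta,\delta)$.
\item[(A3)] For all $\bmx$ and $\lambda\in\mathbb R^2_{\ge0}$, there is a set of solutions $\bmz^j$ within Hamming distance $\ell$ of $\bmx$ such that the vectors $\Delta^j=\bmf(\bmz^j)-\bmf(\bmx)$ satisfy
\[
\sum_j\lambda\cdot\Delta^j\ \ge\ \max_{\bmz}\lambda\cdot(\bmf(\bmz)-\bmf(\bmx))-\eta(\lambda_1+\lambda_2)
\quad\text{and}\quad \sum_j|\Delta^j_1\Delta^j_2|\le\delta .
\]
\end{itemize}
\end{definition}
Property (A2) says that two complementary children are together almost as good as their parents. Property (A3) says that local changes account for almost all that a solution lacks in a weighted sum of the objectives.

\section{Analysis of SMS-EMOA with an Archive}

In this section, we prove the upper bounds. Theorem~\ref{thm:general} treats regular problems, and Theorems~\ref{thm:linear} and~\ref{thm:mnk} specialize it. Call a generation a \emph{record} if it increases the largest $f_1$ value or the largest $f_2$ value in the population.

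\begin{theorem}\label{thm:general}
There is an absolute constant $C$ with the following property. Let SMS-EMOA with an archive and population size $\mu\ge3$ solve a $(\delta,\eta,\ell)$-regular problem, starting from any population and archive from which at most $N$ records can occur. Then the expected number of generations until
\[
\err(Q)\le C\Big(\frac{\ln\mu}{\mu^2}+\eta+\mu\delta\Big)
\]
is $O(\mu^3n^\ell(N+\log\mu))$. The same bound holds for the first time that $\err(P)\le C(1/\mu+\eta+\mu\delta)$.
\end{theorem}

The proof divides the generations according to the current population. If mutation can improve the position of some members, or crossover can fill a large gap, the population makes progress, and this cannot happen often. In all other generations, the children of the population together have a small error, and the archive makes progress by collecting them. The two kinds of generations may alternate, so the population never has to settle.

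We first fix notation for a population $P$. Let $p_i=(u_i,v_i)$, $i\in[0..k]$, be its distinct non-dominated objective vectors, with $u_0<\cdots<u_k$ and $v_0>\cdots>v_k$. Choose $\bmx^i\in P$ with $\bmf(\bmx^i)=p_i$, and call $i$ \emph{interior} if $0<i<k$. Let
\[
U_i=u_i-u_{i-1},\qquad V_i=v_{i-1}-v_i\qquad(i\in[1..k]),
\]
so that $\sum_iU_i\le1$ and $\sum_iV_i\le1$. Removing an interior $\bmx^i$ from $\{\bmx^0,\ldots,\bmx^k\}$ loses hypervolume $U_iV_{i+1}$. Define
\[
m=\begin{cases}\min_{0<i<k}U_iV_{i+1}&\text{if }k=\mu-1,\\0&\text{otherwise,}\end{cases}
\qquad\qquad M=\max_{1\le j\le i\le k}U_iV_j,
\]
with $M=0$ if $k=0$. The Cauchy--Schwarz inequality gives $\sum_{0<i<k}\sqrt{U_iV_{i+1}}\le1$, and hence
\begin{equation}\label{eq:m}
m\le(\mu-2)^{-2}\le9/\mu^2 .
\end{equation}
For interior $i$, let $D_i=\max_{\bmz}(V_{i+1},U_i)\cdot(\bmf(\bmz)-p_i)\ge0$, and let $D=\sum_{0<i<k}D_i$. Then
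\begin{equation}\label{eq:tangent}
V_{i+1}(u-u_i)+U_i(v-v_i)\le D_i\qquad\text{for all }(u,v)\in R^*.
\end{equation}
For the two ends, let $e_1=\max_{\bmz}f_1(\bmz)-u_k$ and $e_2=\max_{\bmz}f_2(\bmz)-v_0$.

Let $\Lambda(P)$ be the set of points of $[0,1]^2$ that are componentwise at most some point of the polygon $p_0p_1\cdots p_k$. Let $S(P)\supseteq P$ be the set of all children of pairs from $P$. Finally, let
\[
\gamma=\frac1{10e\mu^2n^\ell}.
\]
A given member of $S(P)$ is the next offspring with probability at least $0.9\cdot\frac1{\mu^2n}\cdot(1-\frac1n)^n\ge\gamma$. A given member of $P$ is selected, not recombined, and mutated into a given solution within Hamming distance $\ell$ with probability at least $\frac{0.1}{e\mu n^\ell}=\mu\gamma$.

The first lemma collects what we need about the population update.

\begin{lemma}\label{lem:select}
Let $P'$ be the population that follows $P$ when the offspring is $\bmz$. Then $P'$ attains the largest $f_1$ value and the largest $f_2$ value of $P\cup\{\bmz\}$, and
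\begin{itemize}
\item[(a)] $\HV(P')\ge\HV((P\setminus\{\bmx^i\})\cup\{\bmz\})$ for every interior $i$;
\item[(b)] $\HV(P')-\HV(P)\ge\gain_P(\bmz)-m$;
\item[(c)] $\HV(P')\ge\HV(P)$ unless the generation is a record.
\end{itemize}
\end{lemma}
\begin{proof}
The largest values survive because of the exemption in step~4. If the $\mu+1$ solutions are not pairwise incomparable, a dominated solution or one with a repeated objective vector is deleted. Then $\HV(P')=\HV(P\cup\{\bmz\})$, which gives all claims.

Otherwise $k=\mu-1$, and step~4 keeps the largest hypervolume among all deletions of a non-exempt solution. No interior $\bmx^i$ is exempt, which gives (a). Deleting $\bmx^i$ from $P\cup\{\bmz\}$ loses at most $U_iV_{i+1}$, which gives (b). If the generation is not a record, $\bmz$ is not exempt, which gives (c).
\end{proof}

The children of two solutions may fall far below the chord between them. However, whenever one child does, its complement lies almost as far above the chord. The next lemma turns this into a bound on the area covered.

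\begin{lemma}\label{lem:cross}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] Let $p=\bmf(\bmx)$, $p'=\bmf(\bmy)$, and let $w\in\mathbb R^2$ satisfy $w_1\le f_1(\bmy)$ and $w_2\le f_2(\bmx)$. Then some child of $\bmx$ and $\bmy$ covers $w$ or covers $p+p'-w-(2\delta,\delta)$.
\item[(b)] For every non-empty set $P$ of solutions, $\HV(S(P))\ge|\Lambda(P)|-3\delta/2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $\bmc_s=\bmc_s(\bmx,\bmy)$. Since $\bmc_n=\bmy$, there is a smallest $s$ with $f_1(\bmc_s)\ge w_1$. If $f_2(\bmc_s)\ge w_2$, then $\bmc_s$ covers $w$. Otherwise $s\ge1$, because $\bmc_0=\bmx$. The strings $\bmc_{s-1}$ and $\bmc_s$ differ in at most one bit, so (A1) gives $\bmf(\bmc_s)\le w+(\delta,0)$. By (A2), $\bmf(\bmc_s(\bmy,\bmx))\ge p+p'-w-(2\delta,\delta)$.

(b) The region $\Lambda(P)$ consists of $R(P)$ and the lower left halves of the boxes $B_i=[u_{i-1},u_i]\times[v_i,v_{i-1}]$. Fix $i$. Let $A=B_i\cap R(S(P))$, and let $A'$ be the set of $w\in B_i$ for which $w-(2\delta,\delta)$ is covered by a member of $S(P)$. By (a) applied to $\bmx^{i-1}$ and $\bmx^i$, reflection in the center of $B_i$ maps $B_i\setminus A$ into $A'$. Thus $|A|+|A'|\ge U_iV_i$.

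Translation by $-(2\delta,\delta)$ maps $A'$ into $A$, except for points within $2\delta$ of the left side or within $\delta$ of the bottom side of $B_i$. Thus $|A'|\le|A|+2\delta V_i+\delta U_i$. Together, $|A|\ge U_iV_i/2-\delta(V_i+U_i/2)$. Summing over $i$ proves the claim.
\end{proof}

We now show that the population makes progress if $D$ is large, or if $M$ is large compared with $m$.

\begin{lemma}\label{lem:progress}
For a $(\delta,\eta,\ell)$-regular problem, let $\Gamma=\mathbb E[(\HV(P')-\HV(P))^+]$, conditioned on the run up to the current population $P$. Then
\[
\text{(a)}\ \ \Gamma\ge\mu\gamma\,(D-2\eta-\mu\delta),\qquad\qquad
\text{(b)}\ \ \Gamma\ge\gamma\,(M/16-\delta-m).
\]
\end{lemma}
\begin{proof}
(a) Fix an interior $i$, and apply (A3) to $\bmx^i$ and $\lambda=(V_{i+1},U_i)$. Consider $j$ with $\lambda\cdot\Delta^j>|\Delta^j_1\Delta^j_2|$. Then
\[
(U_i+\Delta^j_1)(V_{i+1}+\Delta^j_2)\ge U_iV_{i+1}+\lambda\cdot\Delta^j-|\Delta^j_1\Delta^j_2|>0 .
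\]
One coordinate of $\Delta^j$ is positive, so both factors on the left are positive. They are the sides of the rectangle with corners $(u_{i-1},v_{i+1})$ and $\bmf(\bmz^j)$. The interior of this rectangle is covered by $\bmz^j$, and no point of it is covered by any $\bmx^l$ with $l\ne i$. By Lemma~\ref{lem:select}(a), the offspring $\bmz^j$ therefore increases the hypervolume by at least $\lambda\cdot\Delta^j-|\Delta^j_1\Delta^j_2|$. Moreover, (A3) gives
\[
\sum_j\big(\lambda\cdot\Delta^j-|\Delta^j_1\Delta^j_2|\big)^+\ge D_i-\eta(U_i+V_{i+1})-\delta .
\]
The events that $\bmx^i$ is selected and mutated into $\bmz^j$ without crossover are disjoint for different pairs $(i,j)$, and each has probability at least $\mu\gamma$. Summing over $i$ proves (a).

(b) We may assume $k\ge1$. By Lemma~\ref{lem:select}(b), it suffices to find $\bmz\in S(P)$ with $\gain_P(\bmz)\ge M/16-\delta$. Let $M=U_iV_j$ with $j\le i$, and let $h=(U_i/4,V_j/4)$. For $l\in[1..k]$, let $o_l=(u_{l-1},v_l)$. No point that exceeds $o_l$ in both coordinates is covered by $P$.

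We claim that some point of the segment $p_{j-1}p_i$ is at least $o_j+2h$ or at least $o_i+2h$. Measure the two coordinates in units of $U_i$ and $V_j$, and move the origin to $o_j$. Then $2h=(\frac12,\frac12)$, $o_i=(s,-t)$ for some $s,t\ge0$, and the segment runs from $(0,1)$ to $(s+1,-t)$. If $s\ge t$, its point with first coordinate $\frac12$ has second coordinate $1-\frac{t+1}{2(s+1)}\ge\frac12$. If $s<t$, its point with second coordinate $-t+\frac12$ has first coordinate $s+1-\frac{s+1}{2(t+1)}\ge s+\frac12$. This proves the claim.

Consequently, there are $o\in\{o_i,o_j\}$, an edge $pp'$ of the upper convex hull of $p_0,\ldots,p_k$ with left end $p$, and a point $q$ on this edge such that $q\ge o+2h$. Apply Lemma~\ref{lem:cross}(a) to the solutions at $p$ and $p'$ with $w=q-h$. We consider the two possible outcomes.

(1) A child covers $w\ge o+h$. Its gain is then at least $h_1h_2=M/16$.

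(2) A child covers $q'+h-(2\delta,\delta)$, where $q'=p+p'-q$ lies on the same edge. The edge has negative slope, and all $p_l$ lie on or below its line. Hence $P$ covers no point that exceeds $q'$ in both coordinates, and the gain of the child is at least
\[
(h_1-2\delta)^+(h_2-\delta)^+\ge h_1h_2-\delta h_1-2\delta h_2\ge M/16-\delta.\qedhere
\]
\end{proof}

The next lemma bounds the error in terms of the same quantities. Part~(b) is where the factor $\mu$ is saved: the errors of the chords telescope, so that together they cost only logarithmically many boxes.

\begin{lemma}\label{lem:error}
Assume (A1) and (A2). For every population $P$,
\begin{itemize}
\item[(a)] $\err(P)\le e_1+e_2+D+\frac32\mu M$;
\item[(b)] if $m>0$ and $M\le32m$, then $\err(S(P))\le e_1+e_2+48D+16m\big(2+\ln\frac1m\big)+\frac32\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
For $i\in[1..k]$, strip $i$ is the set of points $(u,v)$ with $u_{i-1}<u\le u_i$. Outside these strips, $R^*\setminus R(P)$ has area at most $e_2u_0+e_1$.

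(a) In strip $i$, the uncovered points are those with $v>v_i$. Call $i$ \emph{wide} if $U_i>U_l$ for all $l>i$. In particular, $k$ is wide. There are three cases.

(1) The index $i$ is not wide. Then $i$ is interior, and $U_i\le U_l$ for some $l\ge i+1$, so $U_iV_{i+1}\le M$. Integrating Eq.~\eqref{eq:tangent} over the strip bounds its uncovered area by $D_i+U_iV_{i+1}/2\le D_i+M/2$.

(2) The index $i$ is wide, and $j$ is the previous wide index. Then $j$ is interior and $U_j>U_i$. Eq.~\eqref{eq:tangent} for $j$ gives $v\le v_j+D_j/U_j$ on the part of $R^*$ in strip $i$. The uncovered area is thus at most $D_j+U_i(V_{j+1}+\cdots+V_i)\le D_j+(i-j)M$.

(3) The index $i$ is the first wide index. From $v\le v_0+e_2$, the uncovered area is at most $e_2U_i+iM$.

Each $D_j$ occurs at most once in these bounds, and the multiples of $M$ add up to at most $\frac32kM$. This proves (a).

(b) By Lemma~\ref{lem:cross}(b), it suffices to bound $|R^*|-|\Lambda(P)|$. Strip $1$ contributes at most $e_2U_1+U_1V_1/2\le e_2U_1+M/2$. For $i\ge2$, let $\rho_i=U_i/U_{i-1}$. By Eq.~\eqref{eq:tangent} for $i-1$, the region $R^*$ lies below the line
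\[
v=v_{i-1}+\frac{D_{i-1}-V_i(u-u_{i-1})}{U_{i-1}} .
\]
Integrating over strip $i$ and subtracting the area $U_i(v_{i-1}-V_i/2)$ below the chord, we find that the strip contributes at most
\begin{equation}\label{eq:strip}
\rho_iD_{i-1}+\tfrac12U_iV_i(1-\rho_i)\le32D_{i-1}+\tfrac12M(1-\rho_i)^+ .
\end{equation}
Here we used $\rho_i=U_iV_i/(U_{i-1}V_i)\le M/m\le32$.

The widths $U_i$ can hardly increase. Indeed, inserting the point $p_i$ into Eq.~\eqref{eq:tangent} for $i-1$ gives $U_iV_i-U_{i-1}V_i\le D_{i-1}$, and hence $\ln\rho_i\le\rho_i-1\le D_{i-1}/m$. Furthermore, $U_1\le1$ and $U_{k-1}\ge U_{k-1}V_k\ge m$. Using $1-\rho\le-\ln\rho$, we obtain
\[
\sum_{i=2}^k(1-\rho_i)^+\le1+\sum_{i=2}^{k-1}(-\ln\rho_i)^+
=1+\ln\frac{U_1}{U_{k-1}}+\sum_{i=2}^{k-1}(\ln\rho_i)^+\le1+\ln\frac1m+\frac Dm .
\]
Summing Eq.~\eqref{eq:strip} and adding the remaining parts gives
\[
|R^*|-|\Lambda(P)|\le e_1+e_2+32D+\frac M2\Big(2+\ln\frac1m+\frac Dm\Big).
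\]
Since $M\le32m$, claim (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\varepsilon=\mu^{-2}+\eta+\mu\delta$. Assign each generation to the first of the following types that applies to its population $P$.
\begin{itemize}
\item Type 0: $e_1>\eta$ or $e_2>\eta$.
\item Type 1: $M>32m$ and $\mu M>64\varepsilon$.
\item Type 2: $D>4\varepsilon$.
\item Type 3: all other generations.
\end{itemize}
We use the following counting argument three times. Suppose that non-negative random variables, one per generation, always sum to at most $B$. If each generation of a certain kind gives its variable conditional expectation at least $b$, then the expected number of generations of this kind is at most $B/b$.

\emph{Type 0.} Suppose $e_1>\eta$; the other case is symmetric. By (A3) with $\lambda=(1,0)$, some solution within distance $\ell$ of $\bmx^k$ has a larger $f_1$ value. The generation is thus a record with probability at least $\mu\gamma$. The expected number of generations of type~0 is at most $N/(\mu\gamma)$.

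\emph{Types 1 and 2.} Lemmas~\ref{lem:error}(a) and~\ref{lem:progress}(a) give
\[
\err(P)+\mu^{-2}\le2\varepsilon+D+2\mu M\qquad\text{and}\qquad D\le2\varepsilon+\frac{\Gamma}{\mu\gamma}.
\]
In type~1, $\delta\le\varepsilon/\mu<M/64$ and $m<M/32$, so Lemma~\ref{lem:progress}(b) gives $\Gamma\ge\gamma M/64$. Hence $\mu M\le64\mu\Gamma/\gamma$ and $\varepsilon\le\mu\Gamma/\gamma$, which implies
\begin{equation}\label{eq:drift}
\err(P)+\mu^{-2}\le133\,\mu\Gamma/\gamma .
\end{equation}
In type~2, $\varepsilon<D/4$, so $D\le2\Gamma/(\mu\gamma)$. Since type~1 does not apply, Eq.~\eqref{eq:m} gives $\mu M\le288\mu\varepsilon\le72\mu D$. Thus $\err(P)+\mu^{-2}\le145\mu D\le290\Gamma/\gamma$, and Eq.~\eqref{eq:drift} holds again because $\mu\ge3$.

Consider the potential $\Phi(P)=\ln(1+\mu^2\err(P))$. If the error drops by $d\ge0$, the potential drops by at least $d/(\err(P)+\mu^{-2})$. By Eq.~\eqref{eq:drift}, the conditional expectation of $(\Phi(P)-\Phi(P'))^+$ is at least $\gamma/(133\mu)$ in types~1 and~2. By Lemma~\ref{lem:select}(b,c) and Eq.~\eqref{eq:m}, the potential rises only in records, and then by at most $\ln10<3$. Its drops therefore sum to at most $\ln(1+\mu^2)+3N$. Including type~0, the expected number of generations not of type~3, over the whole run, is
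\begin{equation}\label{eq:count}
O\big(\mu(N+\log\mu)/\gamma\big)=O\big(\mu^3n^\ell(N+\log\mu)\big).
\end{equation}

\emph{Type 3.} Here $e_1,e_2\le\varepsilon$, $D\le4\varepsilon$, and $\mu M\le\max\{288/\mu,64\varepsilon\}$. Lemma~\ref{lem:error}(a) gives $\err(P)=O(1/\mu+\varepsilon)$, which with Eq.~\eqref{eq:count} proves the claim on the population.

If $\mu M\le64\varepsilon$, the same lemma gives $\err(S(P))\le\err(P)\le102\varepsilon$. Otherwise $0<M\le32m$, and Lemma~\ref{lem:error}(b) applies. The function $m(2+\ln(1/m))$ is increasing on $(0,1]$, so it is at most $18\ln\mu/\mu^2$ by Eq.~\eqref{eq:m}. In both cases,
\[
\err(S(P))\le\varepsilon^*:=200\varepsilon+288\ln\mu/\mu^2 .
\]
An offspring $\bmz$ reduces $\err(Q)$ by exactly $\gain_Q(\bmz)$. The expected reduction in a generation of type~3 is thus at least
\[
\gamma\sum_{\bmz\in S(P)}\gain_Q(\bmz)\ge\gamma\big(\HV(S(P))-\HV(Q)\big)\ge\gamma(\err(Q)-\varepsilon^*).
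\]
As long as $\err(Q)>2\varepsilon^*$, this is at least $\gamma(\err(Q)+\mu^{-2})/4$, so $\Phi(Q)$ drops by at least $\gamma/4$ in expectation. Since $\Phi(Q)$ never rises, the expected number of such generations is at most $4\ln(1+\mu^2)/\gamma$. Adding Eq.~\eqref{eq:count} bounds the expected time until $\err(Q)\le2\varepsilon^*$, as required.
\end{proof}

For linear problems, we first wait until the population contains an optimum of each objective. After that no record is possible. The resulting time depends only logarithmically on the coefficients.

\begin{theorem}\label{thm:linear}
For SMS-EMOA with an archive and population size $\mu\ge3$ solving a linear problem, the expected number of fitness evaluations until $\err(Q)\le C(\ln\mu/\mu^2+\mu\delta)$ is
\[
O\big(\mu^3n\log\mu+\mu n\log(2/\delta_{\min})\big).
\]
The same bound holds for reaching $\err(P)\le C(1/\mu+\mu\delta)$.
\end{theorem}
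\begin{proof}
The problem is $(\delta,0,1)$-regular. Property (A1) holds by Definition~\ref{def:linear}, and (A2) holds because two complementary children have the same sum as their parents. For (A3), take all one-bit flips that increase $\lambda\cdot\bmf$. Their gains add up to the distance from the maximum of $\lambda\cdot\bmf$, and $\sum_j|a_jb_j|\le\delta\sum_j|b_j|=\delta$.

By Lemma~\ref{lem:select}, $e_1$ never increases. It lies in $\{0\}\cup[\delta_{\min},1]$, and the one-bit flips of $\bmx^k$ that increase $f_1$ reduce it by at least $e_1/(10e\mu n)$ in expectation. The multiplicative drift theorem~\cite{doerr12} states that a process on a finite subset of $\{0\}\cup[s,1]$ which loses in expectation at least a fraction $\alpha$ of its value per step reaches $0$ in expected time at most $(1+\ln(1/s))/\alpha$. Applying it to $e_1$ and $e_2$, both vanish after $O(\mu n\log(2/\delta_{\min}))$ expected generations. From then on, Theorem~\ref{thm:general} applies with $N=0$.
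\end{proof}

For MNK-landscapes, we verify (A3) by cutting the string into blocks and neglecting the terms at the cuts, a standard device in approximation schemes~\cite{hochbaum85}.

\begin{theorem}\label{thm:mnk}
For SMS-EMOA with an archive and population size $\mu\ge3$ solving an adjacent MNK-landscape with $n\ge K\mu^5$, the archive reaches error $O(\log\mu/\mu^2)$ after $O(\mu^3Wn^{2K\mu^2+1})$ expected fitness evaluations.
\end{theorem}
\begin{proof}
Let $L=K\mu^2$. We show that the problem is $(9L/n,3K/L,2L)$-regular. One bit affects $K+1$ terms of an objective, which gives (A1). At most $2K$ terms involve both a position up to the crossover point and a position after it. Each other term has the same sum over two complementary children as over their parents. Thus (A2) holds with loss at most $4K/n$.

For (A3), let $\bmx^*$ maximize $\lambda\cdot\bmf$, and split the positions into $\lfloor n/L\rfloor$ consecutive blocks with lengths between $L$ and $2L$. For each block $j$ on which $\bmx$ and $\bmx^*$ differ, let $\bmz^j$ be $\bmx$ with this block taken from $\bmx^*$. A term that lies inside one block contributes equally to $\sum_j\Delta^j$ and to $\bmf(\bmx^*)-\bmf(\bmx)$. In each objective there are at most $Kn/L$ other terms. Each of them meets two blocks, so its two contributions differ by at most $3/n$. This gives $\eta=3K/L$. A block meets at most $3L$ terms, so $\sum_j|\Delta_1^j\Delta_2^j|\le(n/L)(3L/n)^2=9L/n$.

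With these parameters, $\eta=3/\mu^2$ and $\mu\delta=9K\mu^3/n\le9/\mu^2$. Each objective takes at most $nW+1$ values, so Theorem~\ref{thm:general} applies with $N=2nW$.
\end{proof}

\section{Analysis of Lower Bounds}

In this section, we show that the accuracy above is out of reach without an archive, and that SMS-EMOA cannot do better in the worst case even with one.

Let $\Pi$ be the polygon formed by the edges of negative slope on the upper boundary of the convex hull of $\bmf(\{0,1\}^n)$. Let $\sigma$ be the sum, over the edges of $\Pi$, of the square root of the product of width and height. For a knapsack instance, $\Pi$ is traced by adding the items in increasing order of weight per profit, and thus $\sigma=\sum_{j\ge1}\sqrt{|a_jb_j|}$.

\begin{theorem}\label{thm:noarchive}
For a problem satisfying (A1) and (A2), every set $P$ of at most $\mu$ solutions has
\[
\err(P)\ge\frac{\sigma^2}{2(\mu+1)}-\frac{3\delta}2 .
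\]
\end{theorem}
\begin{proof}
We may assume $\sigma>0$. Let $\Lambda^*$ be the set of points of $[0,1]^2$ that are at most some point of $\Pi$. Applying Lemma~\ref{lem:cross}(b) to the solutions at the vertices of $\Pi$ gives
\begin{equation}\label{eq:hull}
|R^*|\ge|\Lambda^*|-3\delta/2 .
\end{equation}
Replace each objective vector of $P$ by a point of $\Pi$ that is at least as large. This does not reduce the covered area. The new points cut $\Pi$ into at most $\mu+1$ arcs, with widths $U'_i$ and heights $V'_i$. As $\Pi$ is concave, the lower left half of the bounding box of each arc lies in $\Lambda^*$, and its interior is not covered. Hence
\[
|\Lambda^*|-\HV(P)\ge\frac12\sum_iU'_iV'_i\ge\frac1{2(\mu+1)}\Big(\sum_i\sqrt{U'_iV'_i}\Big)^2\ge\frac{\sigma^2}{2(\mu+1)} .
\]
For the last inequality, note that subdividing an edge does not change the sum that defines $\sigma$. By the Cauchy--Schwarz inequality, merging the straight pieces of an arc does not decrease it. Eq.~\eqref{eq:hull} completes the proof.
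\end{proof}

\begin{corollary}\label{cor:knapsack}
Fix $\rho\ge1$. Consider knapsack instances with $n$ large in which any two profits, and any two weights, differ by a factor of at most $\rho$. For $3\le\mu\le n^{1/3}$, the bounds of Table~\ref{tab:summary} hold. For $n^{-2/3}\log n\le\epsilon\le1/2$, SMS-EMOA with an archive reaches error $\epsilon$ in expected polynomial time with a suitable $\mu=O(\sqrt{\log(1/\epsilon)/\epsilon})$, while every non-empty set with error at most $\epsilon$ has $\Omega(1/\epsilon)$ members.
\end{corollary}
\begin{proof}
All $|a_j|$ and $|b_j|$ lie in $[1/(\rho n),\rho/n]$. Thus $\delta\le\rho/n$, $\delta_{\min}\ge1/(\rho n)$ and $\sigma\ge1/\rho$. For $\mu\le n^{1/3}$, we have $\mu\delta\le\rho/\mu^2$ and $\delta=o(1/\mu)$, so the table follows from Theorems~\ref{thm:linear} and~\ref{thm:noarchive}. For the second claim, take $\mu=\lceil C'\sqrt{\ln(1/\epsilon)/\epsilon}\,\rceil$ with a large constant $C'$. Then $C\ln\mu/\mu^2\le\epsilon/2$ and $\mu\delta=O(n^{-2/3})=o(\epsilon)$, and the same two theorems apply.
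\end{proof}

The reason for this difference is that a returned population approximates the front by a staircase with $\mu$ steps. With an archive, the population only has to supply the vertices of a polygon, and crossover provides the solutions in between. A straight front needs only two vertices, which is the situation exploited in~\cite{bian24}.

Theorem~\ref{thm:tight} shows that the polygon can also be all that the algorithm gets. We construct a population that no offspring can change, and order the items so that its children stay close to the chords.

\begin{theorem}\label{thm:tight}
Fix $\mu\ge3$. For every multiple $n$ of $2(\mu-1)$, there is a knapsack instance with $\delta\le2\mu/n$ such that SMS-EMOA with an archive and population size $\mu$ needs $n^{\Omega(n)}$ expected fitness evaluations, as $n\to\infty$, to reach $\err(Q)<\ln\mu/(48\mu^2)$.
\end{theorem}
\begin{proof}
Let $k=\mu-1$, $n=2Lk$ and $\theta=\ln\mu/(48\mu^2)$. We describe the instance before scaling. The items form $k$ consecutive blocks of length $2L$. Each item of block $i$ has profit $1/(2L\sqrt i)$. Its weight is $i-\frac13$ times its profit at odd positions, and $i+\frac13$ times its profit at even positions. The total profit $A=\sum_{i=1}^ki^{-1/2}$ lies in $[1,2\sqrt k]$, and the total weight $B=\sum_{i=1}^ki^{1/2}$ lies in $[\sqrt k,k^{3/2}]$. After scaling, $\delta\le1/L\le2\mu/n$.

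Let $P^*$ consist of $\bmx^i=1^{2Li}0^{n-2Li}$, $i\in[0..k]$. Before scaling, $U_i=i^{-1/2}$ and $V_i=i^{1/2}$. The polygon $\Pi$ passes through all $p_i$. Between $p_{i-1}$ and $p_i$ it has two edges, which meet at height $U_i/6$ above the midpoint of the chord. They enclose with the chord an area of $U_i^2/12=1/(12i)$. After scaling, Eq.~\eqref{eq:hull} thus gives
\begin{equation}\label{eq:caps}
|R^*|-|\Lambda(P^*)|\ge\frac1{AB}\sum_{i=1}^k\frac1{12i}-\frac{3\delta}2\ge2\theta-\frac3{2L}.
\end{equation}

We next show that $P^*$ never changes, working before scaling. For interior $i$, the ratio $V_{i+1}/U_i=\sqrt{i(i+1)}$ lies strictly between $i+\frac13$ and $i+\frac23$. Hence $\bmx^i$ is the unique maximizer of $V_{i+1}f_1+U_if_2$. Also, $\bmx^0$ and $\bmx^k$ are the unique maximizers of $f_2$ and $f_1$. So an offspring $\bmz$ is a copy of a member, or is dominated by a member, or is incomparable with all members. In the first two cases the population stays the same.

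In the third case, $\bmf(\bmz)=(u_{i-1}+sU_i,\,v_i+tV_i)$ for some $i$ and $s,t\in(0,1)$. This point lies on or below $\Pi$, so $s+t\le7/6$, and the contribution of $\bmz$ is $stU_iV_i=st<1$. An interior member $\bmx^j$ with $j\notin\{i-1,i\}$ has contribution $U_jV_{j+1}>1$, so it is not deleted. Exchanging an interior member $\bmx^j$ with $j\in\{i-1,i\}$ for $\bmz$ changes the hypervolume by $(\xi\zeta-1)U_jV_{j+1}$, where
\[
\xi=\frac{f_1(\bmz)-u_{j-1}}{U_j}>0,\qquad \zeta=\frac{f_2(\bmz)-v_{j+1}}{V_{j+1}}>0 .
\]
The uniqueness of the maximizer $\bmx^j$ means that $\xi+\zeta<2$. Thus $\xi\zeta<1$, and the exchange loses hypervolume. Therefore $\bmz$ is deleted.

We now bound the archive, working after scaling. Call a string \emph{paired} if its bits $2j-1$ and $2j$ agree for all $j$. Within a block, all pairs of items have the same ratio of weight to profit, and this ratio increases from block to block. Hence the objective vector of every paired string lies in $\Lambda(P^*)$. The members of $P^*$ are paired, so each child is within Hamming distance $1$ of a paired string.

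Let $r=\lfloor\theta L/4\rfloor$, and let the run start from $P^*$. As long as no mutation flips more than $r$ bits, each archived vector exceeds a point of $\Lambda(P^*)$ by at most $(r+1)/L$ in each coordinate. Then $\HV(Q)\le|\Lambda(P^*)|+2(r+1)/L$, and Eq.~\eqref{eq:caps} gives, for large $n$,
\[
\err(Q)\ge2\theta-\frac\theta2-\frac7{2L}\ge\theta .
\]
A mutation flips more than $r$ bits with probability at most $\binom n{r+1}n^{-(r+1)}\le1/(r+1)!$. The initial population equals $P^*$ with probability at least $2^{-\mu n}$. The expected time is therefore at least $2^{-\mu n}(r+1)!$, which is $n^{\Omega(n)}$ because $\mu$ is fixed and $r=\Omega(n)$.
\end{proof}

On these instances, Theorem~\ref{thm:linear} gives error $O(\log\mu/\mu^2)$ after $O(n\log n)$ expected evaluations for fixed $\mu$. Asking for an error that is smaller by an absolute constant factor thus raises the expected time to $n^{\Omega(n)}$. The lower bound comes from a rare initial population. It shows that guarantees on the expected time, and guarantees for arbitrary starts, cannot be improved. It does not exclude that typical runs do better.

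\section{Conclusion}

In this paper, we quantify the benefit of an archive for SMS-EMOA with one-point crossover on curved bi-objective fronts. On linear problems with coefficients of size $O(\mu^{-3})$, the archive attains hypervolume error $O(\log\mu/\mu^2)$ in expected polynomial time, and this order is tight in the worst case. In contrast, $\mu$ solutions leave error $\Omega(1/\mu)$ when $\sigma$ is bounded away from zero. The upper bound uses only that crossover nearly preserves objective sums and that weighted sums can be improved locally.

Our separation concerns accuracy and population size. It gives no lower bound on the running time of an archive-free algorithm with a larger population. The bounds are asymptotic, and their constants are large and not optimized. It would be interesting to know whether the term $\mu\delta$ can be reduced, and whether an archive improves the exponent of the error also under constraints or with three or more objectives.

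\end{document}
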